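\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\qMI}{\textsc{$q$-Majority Illusion}\xspace}
\newcommand{\oneMI}{\textsc{$1$-Majority Illusion}\xspace}
\newcommand{\MSS}{\textsc{Multidimensional Subset Sum}\xspace}
\newcommand{\VP}{\textsc{Vector Packing}\xspace}
\newcommand{\FPT}{\textsf{FPT}\xspace}
\newcommand{\XP}{\textsf{XP}\xspace}
\newcommand{\Wh}{\textsf{W[1]}-hard\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}[1]{{\mathcal{O}(#1)}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\ssum}{\vv{s}_\Sigma}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }
\DeclareMathOperator{\vi}{vi}
\DeclareMathOperator{\vc}{vc}
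\DeclareMathOperator{\dds}{dds}
\DeclareMathOperator{\ddp}{ddp}
\DeclareMathOperator{\dcg}{dcg}
\DeclareMathOperator{\fvs}{fvs}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\pvc}{4pvc}

\title{When Is Majority Illusion Tractable?\\
Short Proofs for Vertex Integrity and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a social network is under majority illusion if most of its neighbors hold the globally less common of two opinions. The \qMI problem asks whether opinions can be assigned so that this happens to at least a $q$-fraction of the agents, where $q$ is part of the input. Schierreich and Schlotter showed that the problem is fixed-parameter tractable for vertex integrity, but \Wh for treedepth and for the vertex-deletion distances to disjoint stars, paths, and cliques. We give short, elementary proofs of both sides of this boundary. Our algorithm matches their running time and uses the pigeonhole principle in place of $N$-fold integer programming. Our four hardness proofs share one construction, and all except the one for stars work with $q=1$.
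\end{abstract}

\section{Introduction}

People estimate how popular an opinion is by looking at those around them, and this sample can be badly biased. \citet{LermanYW2016} observed that an opinion held by a well-connected minority may look dominant from almost every position in a network. They called this effect \emph{majority illusion}.

\citet{GrandiKLRT2025} turned it into a computational problem. In \qMI, the task is to color the agents of a given network red and blue so that blue has a strict majority overall, while at least a $q$-fraction of the agents see a strict red majority. They proved that the problem is \textsf{NP}-complete, in \FPT for the vertex cover number, and in \XP for treewidth. Whether treewidth admits an \FPT algorithm remained open.

\citet{SchierreichS2026} located the border between these two parameters. Their central result has two halves: tractability extends to vertex integrity, but it fails for networks that are a few vertex deletions away from disjoint stars or disjoint paths, and hence for treewidth. The first half rests on a general algorithm for $N$-fold integer programs \citep{EisenbrandHKKLO2025}. The second rests on separate reductions, each of which normalizes an optimal labeling through a series of relabeling arguments. This leads to our question: \emph{how much of this machinery is needed?}

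\subsection{Our Contribution}

We prove both halves by elementary counting. The other two hardness theorems of \citet{SchierreichS2026} then take a few more lines; see Table~\ref{tab:overview}. The only external theorem we use is the hardness of \MSS, which they use as well. We do not revisit their other algorithms.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Parameter $k$ & Result proved here & Here & Originally\\
\midrule
vertex integrity & time $2^\Oh{k^2\log k}|N|^\Oh{1}$ & Thm.~\ref{thm:vi} & Thm.~1\\
distance to disjoint stars & \Wh, $q$ in the input & Thm.~\ref{thm:dds} & Thm.~3\\
distance to disjoint paths & \Wh for $q=1$ & Thm.~\ref{thm:ddp} & Thm.~7 ($q$ in the input)\\
treedepth & \Wh for $q=1$ & Thm.~\ref{thm:ddp} & Thm.~4\\
distance to cluster graph & \Wh for $q=1$ & Thm.~\ref{thm:dcg} & Thm.~9 ($q$ in the input)\\
\bottomrule
\end{tabular}
\caption{Our results and their counterparts in \citet{SchierreichS2026}.}
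\label{tab:overview}
\end{table}

We start with vertex integrity. After the same initial guess as in the original proof, it remains to pick one small vector per component so that the sum reaches a target. We raise the target from zero, one unit at a time. By the pigeonhole principle, each unit requires changes in few components, so a one-line recurrence finds them. This needs no integer program, no search for an initial feasible solution, no Graver basis, and no convergence analysis.

Next, we consider the distance to disjoint stars. We exhibit agents with pairwise disjoint neighborhoods and add up the red neighbors they need. This one count exhausts the supply of red agents, and it replaces all the relabeling arguments.

Finally, for paths, treedepth, and cliques, we isolate a single property of a gadget: making its designated agents red costs exactly one extra red agent. Subdivided trees and cliques both have this property. One lemma thus replaces three separate reductions, and it strengthens two of them to $q=1$.

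\subsection{Related Work}

Our algorithm is a stripped-down case of the augmentation method for $N$-fold programs, and we claim no novelty for its ingredients. Finding an augmenting step by dynamic programming over prefix sums goes back to \citet{HemmeckeOR2013}. \citet{EisenbrandHK2018} bound such steps with the rearrangement lemma of \citet{Steinitz1913}, following \citet{EisenbrandW2020}. A weak form of that lemma is enough for us, and we prove it in full. The proof combines the reordering trick of \citet{Chobanyan1994}, a small pool of undecided signs as in \citet{BaranyG1981}, and the equal-subset-sum argument used by \citet{EisenbrandS2006}. Other simple algorithms for such programs are due to \citet{GuptaJSZ2025} and \citet{Rohwedder2025}. Applied directly to the $2^\Oh{k^2}$ types of components, they give the weaker bound $2^\Oh{k^3}|N|^\Oh{1}$.

On the hardness side, using one vertex per coordinate and one gadget per vector is standard \citep{GanianKO2021,GaikwadM2021}. \citet{Reddy2026} reduces from a variant of the same source problem to \textsc{Signed Domination}, a closed-neighborhood relative of our case $q=1$. From \citet{SchierreichS2026} we take the use of odd stars, paths, and even cliques to represent vectors, padding with pairs of agents, and forcing colors through agents of degree at most two. Our contribution here is the disjoint-neighborhood count and the common treatment of the other three gadgets.

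A separate line of work asks how to remove an illusion from a network that is already labeled; see \citet{FioravantesM2026} and the references there.

\section{Preliminaries}

We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. Vectors are compared coordinatewise. For a vector $\vv v$, we denote its $j$-th entry by $\vv v[j]$, the sum of its entries by $|\vv v|$, and its maximum norm by $\|\vv v\|$.

A \emph{social network} is a simple undirected graph $G$ on a set $N$ of agents. A \emph{leaf} is an agent of degree one. A \emph{labeling} colors each agent red or blue, and it \emph{satisfies} an agent if more than half of that agent's neighbors are red. In particular, a satisfied agent of degree one or two has only red neighbors. When blue has a strict majority in $N$, the satisfied agents are exactly those under majority illusion.

As the two colors are symmetric, \qMI can be stated as follows. Given $(N,G,q)$ with rational $q\in[0,1]$, decide whether some labeling has more than $|N|/2$ blue agents and satisfies at least $q|N|$ agents. We call such a labeling a \emph{solution}. \oneMI is the restriction to $q=1$.

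\subsection{Structural Graph Parameters}

The \emph{vertex integrity} $\vi(G)$ is the minimum, over $M\subseteq N$, of $|M|$ plus the order of a largest component of $G-M$. The parameters $\vc(G)$, $\dds(G)$, $\ddp(G)$, $\dcg(G)$, $\fvs(G)$, and $\pvc(G)$ count the fewest vertex deletions that leave, respectively, an edgeless graph, disjoint stars, disjoint paths, disjoint cliques, a forest, and a graph with no path on four vertices. A single vertex or edge counts as a star, a path, and a clique. The \emph{treedepth} $\td(G)$ is the least number of levels of a rooted forest on $N$ in which every edge of $G$ joins an agent to one of its ancestors.

\subsection{Parameterized Complexity}

We use the standard notions of \FPT, \XP, and \Wh{}ness; see \citet{Cygan2015}. In \MSS, we are given vectors in $\N^d$ and a target $\vv t\in\N^d$, and we ask whether some of the vectors sum to $\vv t$. This problem is \Wh when parameterized by $d$, even if all numbers are written in unary \citep{GanianKO2021}.

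\section{Bounded Vertex Integrity}

The algorithm relies on the fact that a long zero-sum list of small integer vectors can be split.

\begin{lemma}\label{lem:split}
Let $1\le d\le k$ and $g=(8k^3+1)^k$. Every list of more than $g$ vectors from $\{-k,\dots,k\}^d$ with sum $\vv 0$ can be partitioned into two nonempty lists with sum $\vv 0$.
\end{lemma}

\begin{proof}
The box $C=\{-4k^3,\dots,4k^3\}^d$ has at most $g$ points, and $g<2^{4k^2}$ because $8k^3+1<16^k$. Order the list as $\vv w_1,\dots,\vv w_m$ so that the largest norm $\beta$ of a prefix sum $\vv p_i=\vv w_1+\dots+\vv w_i$ is as small as possible. It suffices to show $\beta\le4k^3$. Indeed, then $\vv p_1,\dots,\vv p_m\in C$, so $\vv p_i=\vv p_j$ for some $1\le i<j\le m$, and we split off $\vv w_{i+1},\dots,\vv w_j$.

We first choose signs $\varepsilon_i=\pm1$. Insert the indices $1,\dots,m$ into a pool, one at a time. Whenever the pool has $4k^2$ indices, two of its subsets have the same vector sum, since all $2^{4k^2}$ such sums lie in $C$. Delete the common indices from both subsets. Give sign $+1$ to what remains of the first and $-1$ to what remains of the second, and remove these newly signed indices from the pool. Indices left at the end get sign $+1$. Each removed group has signed sum $\vv 0$. Hence only the indices in the pool after step $i$ contribute to $\vv p'_i=\sum_{j\le i}\varepsilon_j\vv w_j$, and $\|\vv p'_i\|\le4k^3$.

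Now list the vectors with sign $+1$ in their old order, followed by those with sign $-1$ in reverse order. As the total is $\vv 0$, every new prefix sum equals $(\vv p_i+\vv p'_i)/2$ or $-(\vv p_i-\vv p'_i)/2$ for some $i$. The minimality of $\beta$ gives $\beta\le(\beta+4k^3)/2$, that is, $\beta\le4k^3$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $1\le d\le k$. Given nonempty sets $V_1,\dots,V_p\subseteq\{0,\dots,k\}^d$ and $\vv b\in\Z^d$, we can decide whether there are $\vv v_i\in V_i$ with $\sum_i\vv v_i\ge\vv b$ in time $2^\Oh{k^2\log k}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
Replace the negative entries of $\vv b$ by $0$, and reject if an entry exceeds $kp$. Add to each $V_i$ all vectors of $\N^d$ that lie below one of its members; this does not change the answer. The set $S=V_1+\dots+V_p$ is now closed downwards in $\N^d$, so we must decide whether $\vv b\in S$.

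We walk from $\vv 0$ to $\vv b$ by adding standard unit vectors. We maintain a representation $\vv a=\sum_i\vv u_i$ of the current point with $\vv u_i\in V_i$, starting with all $\vv u_i=\vv 0$. Let $\vv a+\vv e$ be the next point. With $g$ as in Lemma~\ref{lem:split}, compute
\[
D_0=\{\vv 0\},\qquad D_i=(D_{i-1}+V_i-\vv u_i)\cap[-gk,gk]^d\quad\text{for }i\in[p].
\]
If $\vv e\in D_p$, backtracking gives a representation of $\vv a+\vv e$, and we continue. Otherwise we reject. We accept on reaching $\vv b$.

\step{Correctness}
Acceptance comes with a representation of $\vv b$. Conversely, let $\vv b\in S$, so that $\vv a+\vv e\in S$ in every step. Choose a representation $\vv a+\vv e=\sum_i\vv v_i$ for which $J=\{i:\vv v_i\ne\vv u_i\}$ is smallest. The vectors $\vv v_i-\vv u_i$ for $i\in J$, together with $-\vv e$, sum to $\vv 0$. If $|J|\ge g$, split this list by Lemma~\ref{lem:split}, and reset $\vv v_i$ to $\vv u_i$ throughout the part that avoids the extra member $-\vv e$. This preserves the sum and shrinks $J$, a contradiction. Thus $|J|<g$. All prefix sums $\sum_{j\le i}(\vv v_j-\vv u_j)$ therefore lie in $[-gk,gk]^d$, and $\vv e\in D_p$.

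\step{Running Time}
There are at most $k^2p$ steps. Each examines at most $p(2gk+1)^k(k+1)^k=2^\Oh{k^2\log k}p$ vectors.
\end{proof}

\begin{theorem}\label{thm:vi}
\qMI can be solved in $2^\Oh{\vi(G)^2\log\vi(G)}|N|^\Oh{1}$ time. In particular, it is in \FPT when parameterized by vertex integrity.
\end{theorem}

\begin{proof}
For $\kappa=1,2,\dots$, we look for a set $M$ of at most $\kappa$ agents such that all components of $G-M$ have at most $\kappa$ agents. Such a set meets every connected set of $\kappa+1$ agents, so the usual branching \citep{DrangeDH2016} takes $(\kappa+1)^\kappa|N|^\Oh{1}$ time. It succeeds for some $\kappa\le\vi(G)$.

We try all of the at most $4^\kappa$ pairs of a labeling $f_M$ of $M$ and a set $M'\subseteq M$. For each component $H$ of $G-M$, let $V_H$ contain one vector for every labeling of $H$. Its entries, and those of the target $\vv b$, are as follows.
\begin{center}\small
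\begin{tabular}{ll}
\toprule
The entry counts & Its target\\
\midrule
blue agents in $H$ & $\lfloor|N|/2\rfloor+1-(\text{blue agents in }M)$\\
red neighbors of $a$ in $H$, for each $a\in M'$ & $\lfloor\deg(a)/2\rfloor+1-(\text{red neighbors of $a$ in }M)$\\
satisfied agents in $H$ & $\lceil q|N|\rceil-|M'|$\\
\bottomrule
\end{tabular}
\end{center}
The last entry is well defined because agents of $H$ have no neighbors outside $H\cup M$.

Suppose that one vector can be chosen from each $V_H$ with sum at least $\vv b$. The corresponding extension of $f_M$ has a blue majority, and it satisfies $M'$ as well as at least $\lceil q|N|\rceil-|M'|$ agents outside $M$. So it is a solution. Conversely, a solution yields such a choice when $f_M$ is its restriction to $M$ and $M'$ is the set of agents it satisfies in $M$. We finish by applying Lemma~\ref{lem:select} with $k=\kappa+2$.
\end{proof}

Since $\vi(G)\le\vc(G)+1$, we also recover the bound for the vertex cover number.

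\begin{corollary}
\qMI can be solved in $2^\Oh{\vc(G)^2\log\vc(G)}|N|^\Oh{1}$ time.
\end{corollary}

\section{Bounded Distance to Disjoint Stars}\label{sec:stars}

All our reductions start from the following problem, which we call \VP. The input consists of a list $\vv s_1,\dots,\vv s_n\in\N^d$, a target $\vv t\in\N^d$, and an integer $h\in[n]$, all in unary. We ask for a \emph{packing}, that is, a set $I\subseteq[n]$ with $|I|=h$ and $\sum_{i\in I}\vv s_i\le\vv t$. Let $\ssum=\sum_{i\in[n]}\vv s_i$.

\begin{lemma}\label{lem:packing}
\VP is \Wh when parameterized by $d$, even if every $\vv s_i$ is nonzero, $\ssum[j]>2\vv t[j]$ for all $j\in[d]$, and all entries of the vectors and the target are multiples of $n+1$.
\end{lemma}

\begin{proof}
Take an instance of \MSS with $h\ge1$ vectors. Add $h$ zero vectors, so that we may ask for exactly $h$ summands. Let $\gamma$ be one more than the largest entry sum among the vectors and the target. Append the entry $\gamma-|\vv s|$ to each vector $\vv s$, and the entry $h\gamma-|\vv t|$ to $\vv t$. The new target and any sum of $h$ new vectors both have entry sum $h\gamma$. So such a sum is at most the target if and only if it agrees with the target in all the original coordinates. Finally, add the vector $2\vv t+(1,\dots,1)$, which fits in no packing, and multiply all vectors and the target by $n+1$, where $n=2h+1$.
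\end{proof}

From now on, instances of \VP have these three properties. The reductions share two building blocks.

\paragraph{The frame.}
For each $j\in[d]$, create a \emph{counter} $m_j$ and attach to it $\ssum[j]-2\vv t[j]-1\ge1$ leaves, called \emph{fillers}. Let $F\ge d$ be the total number of fillers. For each $i\in[n]$, create a set $X_i$ of $|\vv s_i|$ \emph{ports}. Join each port to one counter so that $m_j$ has $\vv s_i[j]$ neighbors in $X_i$. Counters and fillers receive no further edges. If $m_j$ has $x$ blue ports and $y$ red fillers, then its red neighbors outnumber its blue ones by $2(\vv t[j]-x+y)+1$. Thus,
\begin{equation}\label{eq:counter}
m_j\text{ is satisfied}\iff x\le\vv t[j]+y.
\end{equation}

\paragraph{Padding.}
Suppose a network has $n_0>2B$ agents, where $B$ is an integer. To \emph{pad it to budget $B$}, add $p=\lceil n_0/2\rceil-1-B\ge0$ isolated edges on $2p$ new \emph{padding agents}. Afterwards, blue has a strict majority if and only if the number of red agents is at most $\lceil n_0/2\rceil+p-1=B+2p$.

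\begin{theorem}\label{thm:dds}
\qMI, with $q$ part of the input, is \Wh when parameterized by the distance to disjoint stars $\dds(G)$.
\end{theorem}

\begin{proof}
We reduce from \VP. Let $L=\max_i|\vv s_i|$, and note that $L\ge n+1\ge2$.

\step{Construction}
Start with the frame. For each $i\in[n]$, add a \emph{center} $c_i$ adjacent to $X_i$ and to $2L-1-|\vv s_i|\ge1$ new leaves. A center has degree $2L-1$, so it is satisfied exactly when it has at least $L$ red neighbors. Pad to budget
\[
B=d+n+(n-h)L.
\]
This is possible because $n_0=d+F+2nL$, so $n_0-2B=(F-d)+2(hL-n)>0$. Set $q=1-h/|N|$, which allows $h$ unsatisfied agents. The construction takes polynomial time, and deleting the $d$ counters leaves disjoint stars.

\step{Correctness}
Let $I$ be a packing. Color red all counters, centers, and padding agents. For each $i\notin I$, also color red $L$ neighbors of $c_i$, including all of $X_i$. This makes $B+2p$ agents red. Ports and leaves have only red neighbors, and the counters are satisfied by~\eqref{eq:counter}. Only the $h$ centers $c_i$ with $i\in I$ are unsatisfied, so we have a solution.

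Conversely, take a solution. As \emph{witnesses}, choose all centers, all padding agents, one leaf at each center, and one filler at each counter. Their neighborhoods are pairwise disjoint. To be satisfied, a center demands $L$ red neighbors and any other witness demands one. These demands add up to
\[
nL+2p+n+d=(B+2p)+hL.
\]
At most $B+2p$ agents are red, so the unsatisfied witnesses have total demand at least $hL$. But at most $h$ agents are unsatisfied, and $L\ge2$. Hence the unsatisfied agents are exactly $h$ centers, say $c_i$ for $i\in I$, and the neighborhoods of the other witnesses contain all the red agents. In particular, all counters are satisfied, all fillers are blue, and $X_i$ is entirely blue for $i\in I$. By~\eqref{eq:counter}, $I$ is a packing.
\end{proof}

The network above has $\fvs(G)\le d$, $\pvc(G)\le d$, and $\td(G)\le d+2$, which gives the following.

\begin{corollary}
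\qMI, with $q$ part of the input, is \Wh when parameterized by $\fvs(G)+\pvc(G)+\td(G)$, and hence also when parameterized by treewidth.
\end{corollary}

\section{Bounded Distance to Disjoint Paths}

In Section~\ref{sec:stars}, a vector is selected by leaving its center unsatisfied. For $q=1$, we select it by saving one red agent instead.

\begin{definition}
A \emph{switch of cost $r$} is a graph $Q$ with a nonempty set of ports, in which each port is assigned one \emph{external} neighbor and each other agent at most two. A labeling of $Q$ is \emph{good} if it satisfies every agent of $Q$ when all external neighbors are red. We require two properties.
\begin{enumerate}
\item[(S1)] For every good labeling and every port $x$, at least $r$ agents of $Q-x$ are red.
\item[(S2)] Some good labeling has $r$ red agents, and some good labeling has $r+1$ red agents that include all ports.
\end{enumerate}
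\end{definition}

\begin{lemma}\label{lem:switch}
Suppose we are given an instance of \VP as in Lemma~\ref{lem:packing} and, for each $i\in[n]$, a switch $Q_i$ with $|\vv s_i|$ ports, together with its cost $r_i$. In polynomial time, we can build an equivalent instance of \oneMI in which deleting $d+2$ agents leaves only $Q_1,\dots,Q_n$, isolated vertices, and isolated edges.
\end{lemma}

\begin{proof}
Let $P$ be the total number of agents in the switches, and let $R=\sum_i(r_i+1)$. By (S2), $R\le P$.

\step{Construction}
Start with the frame and identify $X_i$ with the ports of $Q_i$, so that the external neighbor of a port is its counter. Add two \emph{hubs}, which serve as the external neighbors of all other switch agents, and attach $P$ leaves to each hub. Add $2P$ \emph{supporters}, each adjacent to both hubs and to a new leaf of its own. Pad to budget
\[
B=d+2+2P+R-h.
\]
This is possible because $2B\le2d+2+6P<d+F+2+7P=n_0$. The $d+2$ agents to delete are the counters and the hubs. Call the counters, hubs, supporters, and padding agents \emph{forced}. If they are all red, then blue has a strict majority exactly when at most $R-h$ other agents are red.

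\step{Correctness}
Let $I$ be a packing. Color the forced agents red. On $Q_i$, use the first labeling of (S2) if $i\in I$, and the second otherwise. This uses $R-h$ further red agents; all remaining agents are blue. Every switch agent and every leaf is satisfied, and so are the counters, by~\eqref{eq:counter}. A supporter has two red neighbors out of three. A hub has at least $2P$ red neighbors and fewer than $2P$ blue ones. So we have a solution.

Conversely, take a solution. Each forced agent is adjacent to a leaf and is therefore red. Hence the labeling is good on every switch. Let $I$ be the set of indices $i$ for which $X_i$ is entirely blue, and let $y$ be the total number of red fillers. By (S1), $Q_i$ has at least $r_i$ red agents, and at least $r_i+1$ if $i\notin I$. Therefore $R-|I|+y\le R-h$, which gives $|I|\ge h$ and $y\le n$. Now~\eqref{eq:counter} yields $\sum_{i\in I}\vv s_i[j]\le\vv t[j]+n$ for every $j$. All entries are multiples of $n+1$, so $\sum_{i\in I}\vv s_i\le\vv t$. Any $h$ elements of $I$ form a packing.
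\end{proof}

It remains to find switches of the right shape.

\begin{theorem}\label{thm:ddp}
\oneMI is \Wh when parameterized by the distance to disjoint paths $\ddp(G)$. It is also \Wh when parameterized by $\td(G)+\fvs(G)$.
\end{theorem}

\begin{proof}
Take any tree $T$ on $\ell\ge1$ ports, and replace each edge $xx'$ by a path $(x,a,z,a',x')$ with three new agents. The \emph{connectors} $a$ and $a'$ have one external neighbor each, and the \emph{midpoint} $z$ has none. We claim that this is a switch of cost $3(\ell-1)$.

Consider a good labeling. Midpoints have degree two, so all $2(\ell-1)$ connectors are red. A connector has degree three, so its port or its midpoint is red. Root $T$ at a given port $x$, and pair every other port with the midpoint of the edge to its parent. These $\ell-1$ pairs are disjoint and avoid $x$, and each contains a red agent. This proves (S1). For (S2), color red all connectors, together with either all $\ell-1$ midpoints or all $\ell$ ports. In both cases, each connector has two red neighbors, while ports and midpoints have only red neighbors.

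Now apply Lemmas~\ref{lem:packing} and~\ref{lem:switch}. If we always take $T$ to be a path, then the switches are paths, and $\ddp(G)\le d+2$. If we always take $T$ to be a star, then the switches are trees with at most five levels, so $\td(G)\le d+7$ and $\fvs(G)\le d+2$.
\end{proof}

\section{Bounded Distance to Cluster Graph}

The same lemma handles networks that are close to a union of cliques.

\begin{theorem}\label{thm:dcg}
\oneMI is \Wh when parameterized by the distance to cluster graph $\dcg(G)$.
\end{theorem}

\begin{proof}
Take a clique consisting of $\ell\ge1$ ports and a set $Y$ of $\ell$ further agents, where each agent of $Y$ has two external neighbors. A port has degree $2\ell$, and an agent of $Y$ has degree $2\ell+1$. So a labeling is good exactly when, inside the clique, every port has at least $\ell$ red neighbors and every agent of $Y$ has at least $\ell-1$. The first condition is (S1) with $r=\ell$. For (S2), color red either $Y$, or all ports and one agent of $Y$. Thus the clique is a switch, and Lemmas~\ref{lem:packing} and~\ref{lem:switch} give a reduction with $\dcg(G)\le d+2$.
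\end{proof}

\section{Conclusions}

On both sides of the boundary, each component of the network contributes one vector to a sum of small dimension. When components are small, the entries are small, and the pigeonhole principle lets us move the sum by one unit with few changes. When a large star, path, or clique can make an all-or-nothing choice, the entries are unbounded, and the problem expresses \MSS.

Our clique switch distinguishes its agents by their external neighbors, so it does not answer the question of \citet{SchierreichS2026} about the twin-cover number. We also leave open whether the dependence on vertex integrity in Theorem~\ref{thm:vi} can be improved.

\begin{thebibliography}{99}\small

\bibitem[B\'ar\'any and Grinberg(1981)]{BaranyG1981}
B\'ar\'any, I.; and Grinberg, V.~S. 1981. On Some Combinatorial Questions in Finite-Dimensional Spaces. \emph{Linear Algebra and its Applications}, 41: 1--9.

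\bibitem[Chobanyan(1994)]{Chobanyan1994}
Chobanyan, S. 1994. Convergence a.s.\ of Rearranged Random Series in Banach Space and Associated Inequalities. In \emph{Probability in Banach Spaces, 9}. Birkh\"auser.

\bibitem[Cygan et~al.(2015)]{Cygan2015}
Cygan, M.; Fomin, F.~V.; Kowalik, {\L}.; Lokshtanov, D.; Marx, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2015. \emph{Parameterized Algorithms}. Springer.

\bibitem[Drange et~al.(2016)]{DrangeDH2016}
Drange, P.~G.; Dregi, M.; and van 't Hof, P. 2016. On the Computational Complexity of Vertex Integrity and Component Order Connectivity. \emph{Algorithmica}, 76(4): 1181--1202.

\bibitem[Eisenbrand et~al.(2018)]{EisenbrandHK2018}
Eisenbrand, F.; Hunkenschr\"oder, C.; and Klein, K.-M. 2018. Faster Algorithms for Integer Programs with Block Structure. In \emph{Proceedings of ICALP~'18}.

\bibitem[Eisenbrand et~al.(2025)]{EisenbrandHKKLO2025}
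Eisenbrand, F.; Hunkenschr\"oder, C.; Klein, K.-M.; Kouteck\'y, M.; Levin, A.; and Onn, S. 2025. Sparse Integer Programming Is Fixed-Parameter Tractable. \emph{Mathematics of Operations Research}, 50(3): 2141--2156.

\bibitem[Eisenbrand and Shmonin(2006)]{EisenbrandS2006}
Eisenbrand, F.; and Shmonin, G. 2006. Carath\'eodory Bounds for Integer Cones. \emph{Operations Research Letters}, 34(5): 564--568.

\bibitem[Eisenbrand and Weismantel(2020)]{EisenbrandW2020}
Eisenbrand, F.; and Weismantel, R. 2020. Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma. \emph{ACM Transactions on Algorithms}, 16(1). arXiv:1707.00481.

\bibitem[Fioravantes and Mc~Inerney(2026)]{FioravantesM2026}
Fioravantes, F.; and Mc~Inerney, F. 2026. Eliminating Majority Illusion via Vertex Deletion: Algorithms \& Complexity. arXiv:2612.16707.

\bibitem[Gaikwad and Maity(2021)]{GaikwadM2021}
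Gaikwad, A.; and Maity, S. 2021. Defensive Alliances in Graphs. arXiv:2111.05545.

\bibitem[Ganian et~al.(2021)]{GanianKO2021}
Ganian, R.; Klute, F.; and Ordyniak, S. 2021. On Structural Parameterizations of the Bounded-Degree Vertex Deletion Problem. \emph{Algorithmica}, 83: 297--336.

\bibitem[Grandi et~al.(2025)]{GrandiKLRT2025}
Grandi, U.; Kanesh, L.; Lisowski, G.; Ramanujan, M.~S.; and Turrini, P. 2025. A Complexity-Theoretic Analysis of Majority Illusion in Social Networks. \emph{Journal of Artificial Intelligence Research}, 83: 26.

\bibitem[Gupta et~al.(2025)]{GuptaJSZ2025}
Gupta, S.; Jain, P.; Seetharaman, S.; and Zehavi, M. 2025. A Simple Algorithm for Combinatorial $n$-Fold ILPs Using the Steinitz Lemma. In \emph{Proceedings of IPEC~'25}. arXiv:2507.03766.

\bibitem[Hemmecke et~al.(2013)]{HemmeckeOR2013}
Hemmecke, R.; Onn, S.; and Romanchuk, L. 2013. $N$-Fold Integer Programming in Cubic Time. \emph{Mathematical Programming}, 137: 325--341.

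\bibitem[Lerman et~al.(2016)]{LermanYW2016}
Lerman, K.; Yan, X.; and Wu, X.-Z. 2016. The ``Majority Illusion'' in Social Networks. \emph{PLoS ONE}, 11(2): 1--13.

\bibitem[Reddy(2026)]{Reddy2026}
Reddy, S.~B. 2026. On the Complexity of Signed Domination. arXiv:2606.10670.

\bibitem[Rohwedder(2025)]{Rohwedder2025}
Rohwedder, L. 2025. ETH-Tight FPT Algorithm for Makespan Minimization on Uniform Machines. In \emph{Proceedings of ICALP~'25}.

\bibitem[Schierreich and Schlotter(2026)]{SchierreichS2026}
Schierreich, \v{S}.; and Schlotter, I. 2026. What Makes Majority Illusion Easy to Detect? arXiv:2606.04260.

\bibitem[Steinitz(1913)]{Steinitz1913}
Steinitz, E. 1913. Bedingt konvergente Reihen und konvexe Systeme. \emph{Journal f\"ur die reine und angewandte Mathematik}, 143: 128--176.

\end{thebibliography}

\end{document}
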